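# Which constraint at which level? Optimal design of joint VaR-ES constraints for a DC pension plan

Claude

*Autonomous unpublished manuscript*

**Abstract:** A defined contribution (DC) pension fund can be regulated by Value-at-Risk (VaR) constraints and by expected shortfall (ES) constraints, which bound the market price of a shortfall. We ask which type should be imposed at which wealth level when the manager and the members have different utilities. The market is complete with a lognormal pricing kernel, and relative risk aversions are bounded away from zero and infinity. If the members are more risk averse than the manager below a level $m$ and less risk averse above it, every finite, strictly affordable system of constraints is weakly Pareto dominated by one that is no larger and uses ES up to $m$ and VaR above $m$. For any two utilities whose risk aversions differ almost everywhere, the members' least loss with $n$ constraints is asymptotic to $C/n^2$. We compute $C$ and the limiting positions of both types of constraints. For power utilities with relative risk aversions $R_U<R_V$ (manager and members), one ES constraint is asymptotically worth $R_V/(R_V-R_U)$ VaR constraints.

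**Keywords:** DC pension plan; VaR-ES constraint; Pareto improvement; martingale approach; quantization

**Mathematics Subject Classification:** 91B16, 91G10

## 1. Introduction

The members of a defined contribution (DC) pension plan bear its investment risk, but a manager chooses the portfolio. Constraints on terminal wealth are a standard way to protect them. Boulier et al. [1] studied a DC plan with a guarantee, and Guan and Liang [2] studied one with a Value-at-Risk (VaR) constraint.

Basak and Shapiro [3] showed that a VaR constraint deepens the losses in the worst states. They proposed to bound the market price of the shortfall below a given level instead. As in [4], we call this an expected shortfall (ES) constraint; it differs from a bound on average VaR. Chen et al. [5] combined VaR with portfolio insurance. Dong, Tang and Hua [4] combined an ES constraint at a low level with a VaR constraint at a higher level, and derived the manager's optimal strategy.

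Other work treats VaR constraints at several dates [6], uncertain regulatory levels [7], and VaR together with average VaR in one period [8]. Wang and Xia [9] studied stochastic dominance constraints, which include families of VaR constraints. Chen et al. [10] found that VaR and ES can induce the same portfolio for a surplus-driven firm. Nguyen and Stadje [11] showed that a VaR constraint can benefit policyholders. Rogers [12] aligned a manager with a risk-constrained principal through compensation. To our knowledge, the choice of the types and levels of several constraints has not been studied.

The arrangement in [4] raises this question directly. Why should ES be at the bottom and VaR at the top? Would a second ES constraint be better than the VaR constraint? We show that the answer depends on the ratio $U'/V'$, where $U$ is the manager's utility and $V$ is the members'. We work in the market of [4], with relative risk aversions bounded away from zero and infinity, and with constraints that can be met at less than the full budget.

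First, we solve the manager's problem for any finite system of VaR and ES constraints (Proposition 3.2). If $U'/V'$ is unimodal, an explicit rule sorts the system into the order "ES below, VaR above" without adding constraints or harming either party (Theorem 3.5). If the members are everywhere more risk averse than the manager, no VaR constraint survives the sorting. In that case, whenever the VaR constraint of [4] affects the optimum, replacing it by a second ES constraint makes both parties strictly better off (Corollary 3.6).

Second, we drop unimodality and assume only that the two risk aversions differ almost everywhere. We find the sharp asymptotics of the members' least loss with $k$ ES constraints and $l$ VaR constraints (Theorem 3.9). In an asymptotically optimal system, the ES levels concentrate where $U'/V'$ equals its running maximum, and the VaR levels concentrate on the complement.

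Our proofs apply the Neyman–Pearson inequality, familiar from quantile hedging [13], to each layer of wealth. Single-crossing comparisons of optimal payoffs appear in [14]. The cube-root density and the factor $1/12$ in the asymptotic analysis come from quantization theory [15], and losses of order $n^{-2}$ are known for finite menus in economics [16]. The new difficulty here is that the regulator controls only the maximum of two monotone functions, subject to an exact budget.

Section two sets up the regulation problem, and section three contains the main results. Section four gives numerical examples and section five concludes. Two technical estimates are proved in the appendix.

## 2. The regulation problem for a DC pension fund

We use the model of [4] on $[0,T]$. Let $W_I,W_S$ be independent Brownian motions that generate the filtration. Cash earns the rate $r$. The indexed bond, the stock and the salary satisfy

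$$
\frac{d\bar I}{\bar I}=r\,dt+\sigma_I(\lambda_I dt+dW_I),\qquad
\frac{dS_1}{S_1}=r\,dt+\sigma_{SI}(\lambda_I dt+dW_I)+\sigma_S(\lambda_S dt+dW_S),
$$

$$
\frac{dY}{Y}=\mu\,dt+\sigma_{YI}dW_I+\sigma_{YS}dW_S,
$$

with $\sigma_I,\sigma_S>0$. The pricing kernel solves $dH(t)/H(t)=-r\,dt-\lambda_I dW_I-\lambda_S dW_S$ with $H(0)=1$. Write $H=H(T)$. Then $\log H$ is normal with variance $v^2=(\lambda_I^2+\lambda_S^2)T$, which we assume positive.

Let $F(t)$ be the market value of future contributions, let $x_0$ be the initial wealth, and put $\tilde x_0=x_0+F(0)>0$. By completeness, the manager's problem takes the static form [4, (2.17)]. She chooses a *payoff*, that is, a random variable $X\ge0$ with $E[HX]\le\tilde x_0$.

The utilities $U$ and $V$ are $C^2$ on $(0,\infty)$ with positive derivatives, and are extended to $0$ by their limits. Put

$$
A_U=-\frac{U''}{U'},\qquad A_V=-\frac{V''}{V'},\qquad \psi=\log\frac{U'}{V'},
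$$

so that $\psi'=A_V-A_U$. We assume throughout that

$$
0<\underline R\le xA_U(x),\ xA_V(x)\le\overline R<\infty,\qquad x>0. \tag{2.1}
$$

This covers all power and logarithmic utilities. Each utility is at most $C(1+x^\gamma)$ for some $\gamma\in(0,1)$. By Hölder's inequality, the expected utility of every payoff is therefore defined in $[-\infty,\infty)$.

**Definition 2.1.** An *ES constraint* and a *VaR constraint* at the level $L>0$ are, respectively,

$$
E[H(L-X)^+]\le\varepsilon\quad(\varepsilon>0),\qquad\qquad \mathbb P(X\ge L)\ge1-\varepsilon\quad(0<\varepsilon<1).
$$

A *regulation* is a finite, possibly empty, set of such constraints that is satisfied by some payoff with $E[HX]<\tilde x_0$. Its *optimal wealth* maximizes $E[U(X)]$ over the payoffs that satisfy it.

The regulator chooses the regulation, the manager responds with its optimal wealth $X$, and the members receive $E[V(X)]$. The members' own choice would be $X^V=(V')^{-1}(yH)$, where $y>0$ is fixed by $E[HX^V]=\tilde x_0$. Their *loss*, in units of initial wealth, is

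$$
\ell(X)=\frac{E[V(X^V)]-E[V(X)]}{y}. \tag{2.2}
$$

Let $\Lambda(k,l)$ be the infimum of the loss over regulations with at most $k$ ES constraints and at most $l$ VaR constraints. Put $\Lambda_n=\min_{k+l=n}\Lambda(k,l)$.

## 3. Optimal design of VaR-ES constraints

We first describe the manager's response. Let $f$ be the density of $H$, and put

$$
p(u)=\mathbb P(H<u),\qquad q(u)=E[H1_{\{H<u\}}].
$$

A *profile* is a function

$$
h=\max(a,\,bU') \tag{3.1}
$$

on $(0,\infty)$, where $a\ge0$ and $b>0$ are nonincreasing, right-continuous step functions with finitely many jumps, and $a(x)=0$ for large $x$. Define

$$
X_h=\int_0^\infty1_{\{H<h(x)\}}\,dx .
$$

Then $\{X_h>x\}=\{H<h(x)\}$, and the *price* of $h$ is $E[HX_h]=\int_0^\infty q(h(x))\,dx$. Near $0$ and near $\infty$, $h$ is a multiple of $U'$. Hence, by (2.1), $X_h$ and $1/X_h$ have moments of all orders.

**Lemma 3.1.** *Let $h=\max(a,bU')$ have price $\tilde x_0$. Let $X$ be a payoff with $\mathbb P(X>x)\ge p(a(x))$ for all $x>0$, and put*

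$$
\Delta(x)=E[H(x-X)^+]-E[H(x-X_h)^+].
$$

*(i) If $\Delta\le0$ at the jumps of $b$, then $E[U(X_h)]\ge E[U(X)]$.*

*(ii) Suppose that $E[HX]=\tilde x_0$ and that $X$ and $1/X$ have moments of all orders. If $\Delta=0$ at the jumps of $b$ and $\Delta\psi'\ge0$ everywhere, then $E[V(X_h)]\ge E[V(X)]$.*

*Both inequalities are strict unless $X=X_h$ a.s.*

*Proof.* Put $\delta(x)=q(h(x))-E[H1_{\{X>x\}}]$. Then $\Delta(x)=\int_0^x\delta$ and $\Delta(\infty)=\tilde x_0-E[HX]\ge0$. For $u\ge0$ we have $(u-H)(1_{\{H<u\}}-1_{\{X>x\}})\ge0$, so

$$
u\big(p(u)-\mathbb P(X>x)\big)\ge q(u)-E[H1_{\{X>x\}}]. \tag{3.2}
$$

Taking $u=h(x)$ gives the first inequality in

$$
p(h(x))-\mathbb P(X>x)\ \ge\ \frac{\delta(x)}{h(x)}\ \ge\ \frac{\delta(x)}{b(x)U'(x)}. \tag{3.3}
$$

The second is an equality where $h=bU'$. Elsewhere $h=a>bU'$. There the left side is nonpositive, so $\delta(x)\le0$ and the second inequality again holds.

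Multiply (3.3) by $W'$, where $W\in\{U,V\}$, and integrate. By Fubini's theorem,

$$
E[W(X_h)]-E[W(X)]\ge\int_0^\infty\frac{W'}{U'}\,\frac{\delta}{b}\,dx, \tag{3.4}
$$

provided the right side converges absolutely. Equality forces $1_{\{X>x\}}=1_{\{H<h(x)\}}$ a.s. for almost every $x$, and hence $X=X_h$.

For (i), $\delta$ is integrable and $1/b$ is nondecreasing. Summing by parts over the jumps $L$ of $b$ gives

$$
\int_0^\infty\frac\delta b\,dx=\frac{\Delta(\infty)}{b(\infty)}-\sum_L\Delta(L)\Big(\frac1{b(L)}-\frac1{b(L-)}\Big)\ge0 .
$$

For (ii), $\Delta/b$ is absolutely continuous with derivative $\delta/b$. Both $\delta$ and $\Delta$ vanish faster than every power at $0$ and at $\infty$, while $e^{-\psi}$ and $|\psi'|$ are bounded by powers. So the right side of (3.4) with $W=V$ is

$$
\int_0^\infty e^{-\psi}\Big(\frac\Delta b\Big)'dx=\int_0^\infty e^{-\psi}\,\frac{\psi'\Delta}{b}\,dx\ge0. \qquad\square
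$$

**Proposition 3.2.** *Every regulation has a unique optimal wealth. It equals $X_h$ for a profile $h=\max(a,bU')$ of price $\tilde x_0$, where*

$$
a(x)=\max\{p^{-1}(1-\varepsilon):(L,\varepsilon)\text{ is a VaR constraint with }L>x\},\qquad\max\emptyset=0, \tag{3.5}
$$

*and $b$ jumps only at levels of ES constraints that hold with equality.*

*Conversely, if $h=\max(a,bU')$ has price $\tilde x_0$, then $X_h$ is the optimal wealth of a regulation with one VaR constraint at each jump of $a$ and one ES constraint at each jump of $b$.*

*Proof.* Define $a$ by (3.5). The VaR constraints are equivalent to $\mathbb P(X>x)\ge p(a(x))$ for all $x$. They hold for $X_h$ whatever $b$ is.

Let $L_1<\dots<L_k$ be the ES levels, and let $\varepsilon_i$ be the smallest bound at $L_i$. Put

$$
L_0=G_0=0,\qquad G_i=L_ie^{-rT}-\varepsilon_i\ \ (1\le i\le k),\qquad L_{k+1}=\infty,\qquad G_{k+1}=\tilde x_0 .
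$$

The $i$th ES constraint reads $\int_0^{L_i}E[H1_{\{X>x\}}]\,dx\ge G_i$.

We construct $b$ from left to right, starting with $s=0$. Let $\beta\ge0$ be the least number such that

$$
G_s+\int_{L_s}^{L_i}q(\max(a,\beta U'))\,dx\ge G_i\qquad\text{for all }s<i\le k+1. \tag{3.6}
$$

The left sides are finite, continuous and nondecreasing in $\beta$. For $s=0$, every large $\beta$ satisfies (3.6), since $\varepsilon_i>0$.

For any $s$, the value $\beta=0$ fails at $i=k+1$. Indeed, let $X$ satisfy the regulation with $E[HX]<\tilde x_0$. By (3.2), $E[H1_{\{X>x\}}]\ge q(a(x))$, so

$$
G_s+\int_{L_s}^\infty q(a)\,dx\le E[HX]<\tilde x_0 .
$$

Thus $\beta>0$, and (3.6) is an equality for some $i$. Set $b=\beta$ on $[L_s,L_i)$. If $i\le k$, repeat with $s=i$. The old $\beta$ satisfies the new system, so the new $\beta$ exists and is no larger.

The resulting profile has price $\tilde x_0$ and satisfies all constraints, with equality at the jumps of $b$. Lemma 3.1(i) shows that $X_h$ is the unique optimum.

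For the converse, impose $\mathbb P(X\ge L)\ge p(a(L-))$ at each jump of $a$, and $E[H(L-X)^+]\le E[H(L-X_h)^+]$ at each jump of $b$. The latter bounds are positive because $h$ is finite. For large $N$, the cheaper payoff $\min(X_h,N)$ satisfies all these constraints, so they form a regulation. Lemma 3.1(i) applies again. $\square$

With one constraint of each type, (3.1) contains the three cases of [4, Proposition 3.6]. With VaR constraints alone, the problem is a first-order dominance problem as in [9].

**Remark 3.3.** The trading strategy follows as in [4]. Put $v_t=v\sqrt{1-t/T}$ and

$$
d(t,x)=\frac{\log(h(x)/H(t))+r(T-t)-v_t^2/2}{v_t}.
$$

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. The wealth at $t<T$ is $e^{-r(T-t)}\int_0^\infty\Phi(d(t,x))\,dx-F(t)$. With $D(t)=e^{-r(T-t)}v_t^{-1}\int_0^\infty\varphi(d(t,x))\,dx$, Itô's formula gives the amounts in the stock and in the bond:

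$$
\pi_2=\frac{\lambda_SD-\sigma_{YS}F}{\sigma_S},\qquad \pi_1=\frac{\lambda_ID-\sigma_{YI}F-\sigma_{SI}\pi_2}{\sigma_I}.
$$

We now turn to the choice of constraints.

**Definition 3.4.** Let a regulation have optimal wealth $X$, and let $m\in[0,\infty]$. Its *sorted version at $m$* is obtained as follows.

(i) Keep the VaR constraints with levels above $m$.

(ii) Replace each constraint of either type with level $L\le m$ by an ES constraint at $L$.

(iii) If there are ES constraints above $m$, replace them all by one ES constraint at $m$. If $m=0$, delete them instead.

The bound of each new ES constraint at a level $L$ is $E[H(L-X)^+]$.

The sorted version has no more constraints than the original. It is a regulation, because $\min(X,N)$ satisfies it for large $N$. It can be computed from $m$ and the fund's current payoff alone.

**Theorem 3.5.** *Suppose that $A_V\ge A_U$ on $(0,m)$ and $A_V\le A_U$ on $(m,\infty)$, where $m\in[0,\infty]$. Let $X$ and $\tilde X$ be the optimal wealths of a regulation and of its sorted version at $m$. Then either $\tilde X=X$ a.s., or*

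$$
E[U(\tilde X)]>E[U(X)]\quad\text{and}\quad E[V(\tilde X)]>E[V(X)].
$$

*In particular, $\Lambda_n=\Lambda(n,0)$ for all $n$ if $m=\infty$, and $\Lambda(k,l)=\Lambda(0,l)$ for all $k,l$ if $m=0$.*

*Proof.* The payoff $X$ satisfies the sorted regulation, so the claim for $U$ follows from uniqueness.

Let $h=\max(a,bU')$ and $\tilde h=\max(\tilde a,\tilde bU')$ be the profiles given by Proposition 3.2. Put $\delta=q(\tilde h)-q(h)$ and $\Delta(x)=\int_0^x\delta$. Let $\mathcal L$ consist of $0$ and the new ES levels, and let $\bar L=\max\mathcal L\le m$. By the choice of the bounds,

$$
\Delta\ge0\ \text{ on }\mathcal L,\qquad\Delta=0\ \text{ at }0,\text{ at }\infty\text{ and at the jumps of }\tilde b .
$$

By (3.5), $\tilde a\le a$, with equality on $(\bar L,\infty)$. We determine the sign of $\Delta$ in three steps.

*Step 1: $\Delta\ge0$ on $[0,\bar L]$.* Between consecutive points of $\mathcal L$, the functions $a,b,\tilde a,\tilde b$ are constant. If $\tilde b\le b$ on such an interval, then $\delta\le0$ throughout it. If $\tilde b>b$, then $\delta\ge0$ on the initial part where $\tilde bU'\ge a$. On the remaining part $\tilde h\le a\le h$, so $\delta\le0$. In both cases $\Delta$ attains its minimum at an endpoint.

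*Step 2: $\Delta(\bar L)=0$.* Suppose that $\Delta(\bar L)>0$. Since $\Delta(\infty)=0$, there is $x>\bar L$ with $\delta(x)<0$, and hence $\tilde b(x)<b(x)$. Let $L'\le\bar L$ be the last jump of $\tilde b$, or $0$ if there is none. On $(L',\bar L)$ we have $\tilde b=\tilde b(x)<b(x)\le b$, so $\delta\le0$. Thus $\Delta(\bar L)\le\Delta(L')=0$, a contradiction.

*Step 3: $\Delta\le0$ on $(\bar L,\infty)$, with equality if $\bar L<m$.* On this interval $\tilde a=a$, and $\tilde b-b$ is nondecreasing. So $\delta$ is first nonpositive and then nonnegative. As $\Delta$ vanishes at both ends, $\Delta\le0$. If $\bar L<m$, the original regulation has no ES level above $\bar L$. Then $b$ is also constant on the interval, so $\delta$ has one sign and $\Delta=0$.

The three steps give $\Delta\psi'\ge0$ everywhere. Lemma 3.1(ii), applied to $\tilde h$ and $X$, proves the claim for $V$. $\square$

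**Corollary 3.6.** *Consider a regulation as in [4], with an ES constraint at $L_1$ and a VaR constraint at $L_2>L_1$. Suppose that deleting the VaR constraint would change its optimal wealth $X$. Replace the regulation by ES constraints at $L_1$ and $L_2$, with the bounds attained by $X$. Then the manager is strictly better off, and so is every member whose utility satisfies (2.1) and $A_V\ge A_U$.*

*Proof.* By Theorem 3.5 with $m=\infty$, it suffices to show that $\tilde X\ne X$. If $h=bU'$ everywhere, Lemma 3.1(i) with $a=0$ shows that $X$ is optimal without the VaR constraint. Hence $h$ is constant on some interval. But $\tilde h=\tilde bU'$ is strictly decreasing. $\square$

Regulations with ES constraints alone also tolerate some error about the manager's preferences.

**Proposition 3.7.** *Let a regulation consist of ES constraints, all holding with equality at its optimal wealth $X$. Let $\hat X$ be the optimal wealth under the same regulation for a utility $\hat U$ with $A_U\le A_{\hat U}\le A_V$. Then $E[V(\hat X)]\ge E[V(X)]$.*

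*Proof.* The profiles are $h=bU'$ and $\hat h=\hat b\hat U'$. Put $\Delta(x)=\int_0^x(q(\hat h)-q(h))$. It is nonnegative at every level, and it vanishes at $0$, at $\infty$ and at the jumps of $\hat b$. On each interval cut out by the levels, $\hat h/h$ is nonincreasing, so $\Delta$ first rises and then falls. Hence $\Delta\ge0$. Apply Lemma 3.1(ii) with $\hat U$ in place of $U$. $\square$

We next allow the risk aversions to cross any number of times.

**Assumption 3.8.** *The set $\{x:A_U(x)=A_V(x)\}$ has Lebesgue measure zero.*

Put $h^*=V'/y$, so that $\{X^V>x\}=\{H<h^*(x)\}$. Define

$$
w=(h^*)^2f(h^*),\qquad \nu_1(dx)=\big(w\,(A_V-A_U)^2\big)^{1/3}dx,\qquad\nu_2(dx)=\big(w\,A_V^2\big)^{1/3}dx .
$$

Both measures are finite by (2.1). The *record set* of $U'/V'$ is the closed subset

$$
\mathcal R=\{x>0:\psi(x)\ge\psi(x')\text{ for all }0<x'\le x\}
$$

of $(0,\infty)$. Complements are taken in $(0,\infty)$. We use the conventions $0/0=0$ and $\alpha/0=\infty$ for $\alpha>0$.

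**Theorem 3.9.** *Let Assumption 3.8 hold, and put $\Gamma=\nu_1(\mathcal R)+\nu_2(\mathcal R^c)>0$.*

*(i) If $k_n+l_n=n$ and $k_n/n\to\theta\in[0,1]$, then*

$$
\lim_{n\to\infty}n^2\Lambda(k_n,l_n)=\frac1{24}\min_{B\subseteq\mathcal R}\left\{\frac{\nu_1(B)^3}{\theta^2}+\frac{\nu_2(B^c)^3}{(1-\theta)^2}\right\}, \tag{3.7}
$$

*where $B$ ranges over Borel sets and the value may be $\infty$.*

*(ii) $\lim_{n\to\infty}n^2\Lambda_n=\Gamma^3/24$.*

*(iii) Consider regulations with at most $n$ constraints whose losses are $(\Gamma^3/24+o(1))n^{-2}$. For every $x>0$,*

$$
\frac{\#\{\text{ES levels}\le x\}}n\to\frac{\nu_1((0,x]\cap\mathcal R)}\Gamma,\qquad
\frac{\#\{\text{VaR levels}\le x\}}n\to\frac{\nu_2((0,x]\setminus\mathcal R)}\Gamma .
$$

*Proof.* (i) Proposition A.2 gives the upper bound. For the lower bound, take any subsequence on which $n^2\Lambda(k_n,l_n)$ has a finite limit. Choose regulations whose losses are within $n^{-3}$ of the infimum. Let $\max(a_n,b_nU')$ be their profiles, and put

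$$
B_n=\{x\in\mathcal R:b_n(x)U'(x)>a_n(x)\}. \tag{3.8}
$$

By Lyapunov's theorem [17, Theorem 5.5], the range of a finite atomless $\mathbb R^2$-valued measure is compact. So, along a further subsequence, $(\nu_1(B_n),\nu_2(B_n^c))$ converges to $(\nu_1(B),\nu_2(B^c))$ for some $B\subseteq\mathcal R$. Proposition A.1 with $J=(0,\infty)$ gives the lower bound and shows that the minimum is attained.

(ii) For nonnegative numbers with $\sum\theta_i\le1$ and $\sum\alpha_i>0$, Hölder's inequality gives

$$
\sum_i\frac{\alpha_i^3}{\theta_i^2}\ge\Big(\sum_i\alpha_i\Big)^3, \tag{3.9}
$$

with equality exactly when $\theta_i=\alpha_i/\sum_j\alpha_j$ for all $i$. On $\mathcal R$ we have $0\le\psi'<A_V$, so $\nu_2-\nu_1$ has a positive density there. For $B\subseteq\mathcal R$,

$$
\nu_1(B)+\nu_2(B^c)=\Gamma+(\nu_2-\nu_1)(\mathcal R\setminus B)\ge\Gamma. \tag{3.10}
$$

Thus the right side of (3.7) is at least $\Gamma^3/24$, with equality at $\theta=\nu_1(\mathcal R)/\Gamma$. Every sequence $k_n/n$ has a convergent subsequence, so (ii) follows.

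(iii) Let $J$ be $(0,x]$ or $(x,\infty)$, and define $B_n$ by (3.8). Take any subsequence on which the four masses $\nu_1(J\cap B_n)$, $\nu_2(J\setminus B_n)$ converge to numbers $\alpha_i$, and the four corresponding counts of levels, divided by $n$, converge to numbers $\theta_i$. Proposition A.1 on both intervals, followed by (3.9) and (3.10), gives

$$
\Gamma^3\ge\sum_i\frac{\alpha_i^3}{\theta_i^2}\ge\Big(\sum_i\alpha_i\Big)^3\ge\Gamma^3 .
$$

Hence $\theta_i=\alpha_i/\Gamma$ and $(\nu_2-\nu_1)(\mathcal R\setminus B_n)\to0$. By absolute continuity, $\nu_1(\mathcal R\setminus B_n)$ and $\nu_2(\mathcal R\setminus B_n)$ tend to zero too. This identifies the $\alpha_i$, and hence the $\theta_i$. $\square$

The rule in (iii) is not local. The members may be more risk averse than the manager near $x$, and VaR is still the right constraint there if $U'/V'$ is larger at some lower level. The reason is that $b$ is nonincreasing: an ES constraint that supports the wealth near $x$ also supports every lower layer.

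**Corollary 3.10.** *Under Assumption 3.8, joint regulations asymptotically beat both pure types, in the sense that*

$$
\lim_{n\to\infty}\frac{\Lambda_n}{\min\{\Lambda(n,0),\Lambda(0,n)\}}<1,
$$

*if and only if both $\mathcal R$ and $\mathcal R^c$ have positive Lebesgue measure.*

*Proof.* By (3.7), $24n^2\Lambda(0,n)\to\nu_2((0,\infty))^3$. By (3.10), this exceeds $\Gamma^3$ exactly when $\mathcal R$ has positive measure. Also, $24n^2\Lambda(n,0)$ tends to $\Gamma^3$ if $\mathcal R^c$ is null, and to $\infty$ otherwise. $\square$

**Corollary 3.11.** *Let $U$ and $V$ have constant relative risk aversions $R_U<R_V$. As $k+l\to\infty$,*

$$
\Lambda(k,l)\sim\frac{\sqrt3\,\pi}{4}\cdot\frac{\tilde x_0\,v^2}{R_V}\cdot\frac1{(l+\kappa k)^2},\qquad\kappa=\frac{R_V}{R_V-R_U}. \tag{3.11}
$$

*If instead $R_U>R_V$, the same formula holds with $\kappa=0$ as $l\to\infty$.*

*Proof.* Since $-\frac d{dx}q(h^*)=wA_V$, integration by parts gives $\tilde x_0=\int q(h^*)\,dx=R_V\int w\,dx$. Hence $e^zw(e^z)$ is $\tilde x_0/R_V$ times a normal density in $z$ with standard deviation $\sigma=v/R_V$. Such a density $\phi$ satisfies $(\int\phi^{1/3})^3=6\sqrt3\pi\sigma^2$. Therefore

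$$
\nu_2((0,\infty))^3=6\sqrt3\,\pi\,\tilde x_0v^2/R_V .
$$

If $R_U<R_V$, then $\mathcal R=(0,\infty)$ and $\nu_1=\kappa^{-2/3}\nu_2$. By (3.9), the minimum in (3.7) is $\nu_2((0,\infty))^3/(\kappa\theta+1-\theta)^2$. This proves (3.11) along every subsequence on which $k/(k+l)$ converges, and hence in general. If $R_U>R_V$, use Theorem 3.5 with $m=0$ and (3.7) with $\theta=0$. $\square$

## 4. Numerical studies

We take the parameters stated in [4]: $U(x)=x^{0.3}$, $T=10$, $r=0.01$, $\lambda_I=0.01$ and $\lambda_S=0.23$. Then $v^2=0.53$, and the wealth and salary data of [4] give $\tilde x_0\approx20.035$. The ES constraint has level $10$ and bound $0.7$. The VaR constraint has level $20$ and tolerance $0.1$. The values below are rounded evaluations of the formulas of section three, and no proof depends on them.

Let $Z$ be the standardized value of $\log H$. Proposition 3.2 gives

$$
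X\approx\begin{cases}20e^{-1.04(Z-0.042)},&Z<0.042,\\ 20,&0.042\le Z<1.282,\\ 10,&1.282\le Z<1.564,\\ 10e^{-1.04(Z-1.564)},&Z\ge1.564.\end{cases}
$$

Corollary 3.6 replaces the VaR constraint by an ES constraint at $20$ with a bound of about $3.32$. The constraint at $10$ then becomes slack, and

$$
\tilde X\approx\begin{cases}20e^{-1.04(Z-0.042)},&Z<0.042,\\ 20,&0.042\le Z<0.970,\\ 20e^{-1.04(Z-0.970)},&Z\ge0.970.\end{cases}
$$

The probability of ending below $20$ rises from $0.100$ to $0.166$. Nevertheless, every certainty equivalent in Table 1 rises.

**Table 1.** Certainty equivalents before and after replacing the VaR constraint.

| relative risk aversion | 0.7 (manager) | 1 | 2 | 4 |
|---|---|---|---|---|
| VaR-ES | 30.75 | 28.14 | 21.51 | 9.89 |
| ES-ES | 30.79 | 28.25 | 21.99 | 10.64 |
| gain | 0.1% | 0.4% | 2.2% | 7.6% |

Table 2 evaluates (3.11). The advantage of ES is largest when the members are only slightly more risk averse than the manager.

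**Table 2.** Asymptotic value of one ES constraint in VaR constraints, for $R_U=0.7$.

| $R_V$ | 0.5 | 0.8 | 1 | 2 | 4 |
|---|---|---|---|---|---|
| $\kappa$ | 0 | 8 | 3.33 | 1.54 | 1.21 |
| $\lim\,(l+\kappa k)^2\Lambda(k,l)/\tilde x_0$ | 1.442 | 0.901 | 0.721 | 0.360 | 0.180 |

For an example that needs both types, take $V'(x)=(x/15)^{-1}+(x/15)^{-0.4}$. The members' relative risk aversion decreases from $1$ to $0.4$ and equals the manager's at $m=15$. Theorem 3.5 allows us to use only ES constraints up to $15$ and only VaR constraints above it, which is the order chosen in [4]. Here $\mathcal R=(0,15]$. By Corollary 3.10, joint regulations strictly beat both pure types for all large $n$.

## 5. Conclusions

In a complete lognormal market and under (2.1), the choice between VaR and ES constraints is governed by the ratio of the manager's and the members' marginal utilities. When this ratio is unimodal, placing ES below VaR loses nothing, for any number of constraints. When the members are everywhere more risk averse, ES constraints alone suffice. Under Assumption 3.8, the record set of the ratio determines the asymptotically optimal positions of both types and the sharp constant in the loss.

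The asymptotic results assume that the regulator knows both utilities. They give no error bound for a fixed $n$, and we have not determined the best levels for small $n$.

## A. Appendix

Assumption 3.8 is in force. We use the variable $z=\log x$ and keep the same symbols for functions, sets and measures; thus $U'$ means $U'(e^z)$. Put

$$
u^*=\log h^*,\qquad g(u)=e^{2u}f(e^u),\qquad\omega(z)=e^zg(u^*(z)),\qquad s_1=\Big|\frac{d\psi}{dz}\Big|,\qquad s_2=\Big|\frac{du^*}{dz}\Big| .
$$

Then $g$ is a multiple of a normal density, $s_1,s_2\le\overline R$, and $\nu_i(dz)=(\omega s_i^2)^{1/3}dz$.

For a profile $h$, write $\xi=\log h-u^*$. Then

$$
E[HX_h]-\tilde x_0=\int_{\mathbb R}e^z\int_0^{\xi(z)}g(u^*(z)+t)\,dt\,dz. \tag{A.1}
$$

By (2.2) and Fubini's theorem, $\ell(X_h)=\int_0^\infty h^*\,(p(h^*)-p(h))\,dx$. If $h$ has price $\tilde x_0$, adding (A.1) gives

$$
\ell(X_h)=\int_{\mathbb R}e^z\int_0^{\xi(z)}(1-e^{-t})\,g(u^*(z)+t)\,dt\,dz. \tag{A.2}
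$$

The inner integral is nonnegative. Let $\ell_J(h)$ denote (A.2) with $z$ restricted to $J$.

**Proposition A.1.** *Let $h_n=\max(a_n,b_nU')$ be profiles of price $\tilde x_0$ whose losses tend to zero, possibly along a subsequence. Define $B_n$ by (3.8), and let $J$ be an interval. Suppose that $b_n$ and $a_n$ have at most $(\theta_1+o(1))n$ and $(\theta_2+o(1))n$ jumps in $J$, respectively. If $\nu_1(J\cap B_n)\to\alpha_1$ and $\nu_2(J\setminus B_n)\to\alpha_2$, then*

$$
\liminf_n24n^2\ell_J(h_n)\ge\frac{\alpha_1^3}{\theta_1^2}+\frac{\alpha_2^3}{\theta_2^2}.
$$

*Proof.* By (A.2), $\xi_n\to0$ in measure on bounded intervals. Since $\log h_n$ is monotone and $u^*$ is continuous, the convergence is locally uniform.

Put $S_n=\{b_nU'>a_n\}$. We have $\xi_n\ge\psi+\log(yb_n)$, with equality on $S_n$. Let $z\notin\mathcal R$, and choose $z'<z$ with $\psi(z')>\psi(z)$. If $z\in S_n$, the monotonicity of $b_n$ gives

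$$
\xi_n(z')\ge\xi_n(z)+\psi(z')-\psi(z),
$$

which is impossible for large $n$. By dominated convergence,

$$
\nu_2(S_n\setminus B_n)\to0. \tag{A.3}
$$

Fix $\eta>0$. The set $\{s_1>0\}$ is open and has full measure. Choose finitely many disjoint compact intervals in $J\cap\{s_1>0\}$, with union $K$, such that $(\nu_1+\nu_2)(J\setminus K)<\eta$. Choose them so short that $\omega,s_1,s_2$ each vary by a factor of at most $1+\eta$ on each interval.

These intervals and the jumps of $b_n$ cut $K\cap S_n$ into at most $(\theta_1+o(1))n$ measurable pieces. Let $P$ be a piece, lying in the interval $I$. On $P$, the function $\xi_n$ is $\psi$ plus a constant, and $\psi$ is strictly monotone on $I$. So there is $z_P\in I$ such that $|\xi_n(z)|\ge(\min_Is_1)|z-z_P|$ on $P$. Since $\int_P(z-z_P)^2dz\ge|P|^3/12$, we obtain

$$
\int_P\omega\xi_n^2\,dz\ge\frac{\nu_1(P)^3}{12(1+\eta)^3}.
$$

Moreover, $\nu_1(K\cap S_n)\ge\alpha_1-\eta-o(1)$. Summing over the pieces and using the convexity of the cube gives

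$$
\liminf_n12n^2\int_{K\cap S_n}\omega\xi_n^2\,dz\ge\frac{((\alpha_1-\eta)^+)^3}{(1+\eta)^3\theta_1^2}.
$$

On $K\setminus S_n$ we have $\xi_n=\log a_n-u^*$, and $\nu_2(K\setminus S_n)\ge\alpha_2-\eta-o(1)$ by (A.3). Cutting at the jumps of $a_n$ gives the same estimate with the index $2$.

Finally, uniform convergence on $K$ and (A.2) give $\ell_J(h_n)\ge(\frac12-o(1))\int_K\omega\xi_n^2\,dz$. Let $\eta\to0$. $\square$

**Proposition A.2.** *Let $k_n/n\to\theta_1$ and $l_n/n\to\theta_2$, where $\theta_1+\theta_2=1$. For every Borel set $B\subseteq\mathcal R$,*

$$
\limsup_n24n^2\Lambda(k_n,l_n)\le\frac{\nu_1(B)^3}{\theta_1^2}+\frac{\nu_2(B^c)^3}{\theta_2^2}.
$$

*Proof.* We may assume that the right side is finite.

*Step 1: reduction.* If $\theta_1=0$, then $B$ is null and we take $B=\emptyset$. If $\theta_2=0$, then the closed set $\mathcal R$ has full measure, so $\mathcal R=\mathbb R$ and we take $B=\mathbb R$.

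Suppose that both are positive. A point of $\mathcal R$ with $\psi'\ne0$ has $\psi'>0$, so $\mathcal R$ contains a right neighbourhood of it. If it is a boundary point, it is the left end of a component of the interior of $\mathcal R$, and there are only countably many such points. By Assumption 3.8, the boundary of $\mathcal R$ is therefore null. By approximation in measure, we may take $B$ to be a finite union of nondegenerate compact intervals in $\mathcal R$.

*Step 2: cells.* Fix $\eta>0$ with $6\eta$ smaller than each positive $\theta_i$. Fix an integer $z_0\ge1$ with $\partial B\subset(-z_0,z_0)$. Put

$$
\rho_0=(\theta_1-6\eta)\frac{(\omega s_1^2)^{1/3}}{\nu_1(B)}\ \text{ on }B,\qquad
\rho_0=(\theta_2-6\eta)\frac{(\omega s_2^2)^{1/3}}{\nu_2(B^c)}\ \text{ on }B^c .
$$

On $[-z_0,z_0)$, choose a positive step function $\rho\ge\rho_0$ with $\int_{-z_0}^{z_0}(\rho-\rho_0)<\eta$, whose break points include $\partial B$.

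For large $n$, let $N=\lceil\sqrt n\,\rceil$ and partition $[-N,N)$ into half-open cells. Cut each step of $\rho$ of length $d$ into $\lceil n\rho d\rceil$ equal cells. For integers $z_0\le j<N$, cut each of $[j,j+1)$ and $[-j-1,-j)$ into $\lceil\eta n/j^2\rceil$ equal cells. There are at most $4\eta n+2N$ cells of the second kind.

Call a cell an ES cell if its midpoint is in $B$, and a VaR cell otherwise. For large $n$, there are at most $k_n$ ES cells and at most $l_n$ VaR cells, and all cells have length at most one.

*Step 3: the profile.* Put $a(z)=h^*(\zeta)$, where $\zeta$ is the midpoint of the first VaR cell whose right endpoint exceeds $z$. If there is no such cell, put $a(z)=0$.

Put $b(z)=e^{-\psi(\zeta)}/y$, where $\zeta$ is now the midpoint of the first ES cell whose right endpoint exceeds $z$. If there is no such cell, let $\zeta$ be a maximizer of $\psi$ on $[-N,N]$.

Both functions are nonincreasing; for $b$, this holds because the ES midpoints lie in $\mathcal R$. Each jumps only at right endpoints of cells of its own type. Let $h=\max(a,bU')$.

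On an ES cell, $a\le h^*$ because $h^*$ decreases. On a VaR cell, $bU'=h^*e^{\psi-\psi(\zeta)}\le h^*$, because $\zeta$ is either a later record point or a maximizer. Therefore, on a cell with midpoint $\zeta$,

$$
|\xi(z)|\le\begin{cases}|\psi(z)-\psi(\zeta)|,&\text{for an ES cell},\\ |u^*(z)-u^*(\zeta)|,&\text{for a VaR cell}.\end{cases} \tag{A.4}
$$

Let $s=s_1$ on $B$ and $s=s_2$ on $B^c$. Integrating over the cells and passing to the limit in the Riemann sums gives

$$
\limsup_n12n^2\int_{-z_0}^{z_0}\omega\xi^2\,dz\le\int_{-z_0}^{z_0}\frac{\omega s^2}{\rho^2}\,dz\le\frac{\nu_1(B)^3}{(\theta_1-6\eta)^2}+\frac{\nu_2(B^c)^3}{(\theta_2-6\eta)^2}. \tag{A.5}
$$

*Step 4: tails.* In this step, $c$ and $C$ denote positive constants independent of $n$, $z_0$ and $\eta$. For $z_0<|z|<N$, (A.4) gives $|\xi|\le\overline Rz^2/(\eta n)$. For $|z|\ge N$, the bounds $|\log b|\le CN$ and $\log a\le CN$ give $|\xi|\le C|z|$. Since $N^2\ge n$,

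$$
n|\xi(z)|\le C\eta^{-1}|z|^3\qquad\text{for }|z|>z_0. \tag{A.6}
$$

We also claim that

$$
\log h(z)\le C-cz\ \ (z\ge0),\qquad\log h(z)\ge c|z|-C\ \ (z\le0). \tag{A.7}
$$

The function $u^*$ satisfies these bounds with $c=\underline R$. On $[-N,N)$ they follow for $\log h$ from $|\xi|\le\overline R$. For $z\ge N$, $h$ is a multiple of $U'$ and $h(N)\le h^*(N)$, so they follow from (2.1). For $z<-N$, we have both

$$
\log h(z)\ge\log h(-N)\ge\underline RN-C\quad\text{and}\quad\log h(z)\ge\log(bU')\ge\underline R|z|-CN .
$$

A convex combination that eliminates $N$ proves (A.7).

Let $|\tau|\le1$, and let $t$ lie between $0$ and $\xi(z)+\tau$. Then $|t|\le C(1+|z|)$, and $|u^*(z)+t|\ge c|z|-C$ by (A.7). Hence

$$
e^{z+|t|}\,(g+|g'|)(u^*(z)+t)\le Ce^{-cz^2}. \tag{A.8}
$$

*Step 5: the budget.* The function $e^\tau h$ is a profile with the same jump points as $h$. For fixed $\eta$, $z_0$ and $\rho$, (A.4) and (A.6) give $|\xi(z)|=O((1+|z|^3)/n)$. Let $\tau=O(1/n)$. By Taylor's formula and (A.8), the right sides of (A.1) and (A.2) for $e^\tau h$ are, respectively,

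$$
\int\omega(\xi+\tau)\,dz+O(n^{-2})\qquad\text{and}\qquad\frac12\int\omega(\xi+\tau)^2dz+O(n^{-3}).
$$

Put $\bar\xi=\int\omega\xi/\int\omega=O(1/n)$. By the intermediate value theorem, $e^{\tau_n}h$ has price $\tilde x_0$ for some $\tau_n=-\bar\xi+O(n^{-2})$. By Proposition 3.2, it is implemented by at most $k_n$ ES constraints and at most $l_n$ VaR constraints. Thus

$$
\Lambda(k_n,l_n)\le\frac12\int\omega(\xi-\bar\xi)^2dz+O(n^{-3})\le\frac12\int\omega\xi^2dz+O(n^{-3}).
$$

By (A.5) and (A.6),

$$
\limsup_n24n^2\Lambda(k_n,l_n)\le\frac{\nu_1(B)^3}{(\theta_1-6\eta)^2}+\frac{\nu_2(B^c)^3}{(\theta_2-6\eta)^2}+\frac C{\eta^2}\int_{|z|>z_0}\omega z^6dz .
$$

Let $z_0\to\infty$ and then $\eta\to0$. $\square$

## Use of AI tools declaration

This article was written by an AI system.

## References

1. J. F. Boulier, S. J. Huang, G. Taillard, Optimal management under stochastic interest rates: The case of a protected defined contribution pension fund, *Insur. Math. Econ.*, **28** (2001), 173–189.
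2. G. H. Guan, Z. X. Liang, Optimal management of DC pension plan under loss aversion and Value-at-Risk constraints, *Insur. Math. Econ.*, **69** (2016), 224–237.
3. S. Basak, A. Shapiro, Value-at-Risk-based risk management: Optimal policies and asset prices, *Rev. Financ. Stud.*, **14** (2001), 371–405.
4. Y. H. Dong, C. J. Tang, C. R. Hua, Optimal investment of DC pension plan under a joint VaR-ES constraint, *AIMS Math.*, **9** (2024), 2084–2104.
5. A. Chen, T. Nguyen, M. Stadje, Optimal investment under VaR-regulation and minimum insurance, *Insur. Math. Econ.*, **79** (2018), 194–209.
6. A. Chen, T. Nguyen, M. Stadje, Risk management with multiple VaR constraints, *Math. Methods Oper. Res.*, **88** (2018), 297–337.
7. A. Chen, C. Laudagé, S. Zhu, Optimal collective investment under regulatory uncertainty, arXiv:2610.32959, 2026.
8. J. Alexander, C. Laudagé, J. Sass, Beyond regulatory VaR: The impact of internal ES on portfolio selection, arXiv:2612.30892, 2026.
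9. X. Wang, J. Xia, Expected utility maximization with stochastic dominance constraints in complete markets, *SIAM J. Financ. Math.*, **12** (2021), 1054–1111.
10. A. Chen, M. Stadje, F. Zhang, On the equivalence between Value-at-Risk- and Expected Shortfall-based risk measures in non-concave optimization, arXiv:2002.02229, 2020.
11. T. Nguyen, M. Stadje, Non-concave optimal investment with Value-at-Risk constraint: An application to life insurance contracts, arXiv:1805.09068, 2018.
12. L. C. G. Rogers, Optimal and robust contracts for a risk-constrained principal, *Math. Finan. Econ.*, **2** (2009), 151–171.
13. H. Föllmer, P. Leukert, Quantile hedging, *Finance Stoch.*, **3** (1999), 251–273.
14. P. H. Dybvig, Y. Wang, Increases in risk aversion and the distribution of portfolio payoffs, *J. Econ. Theory*, **147** (2012), 1222–1246.
15. S. Graf, H. Luschgy, *Foundations of quantization for probability distributions*, Springer, 2000.
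16. R. Wilson, Efficient and competitive rationing, *Econometrica*, **57** (1989), 1–40.
17. W. Rudin, *Functional analysis*, 2nd ed., McGraw-Hill, 1991.
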